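# Answering Adaptive Count Queries with Perfect Privacy: A Composition Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many count queries a genomic database can answer when the whole transcript must be independent of every user's sensitive genotypes. Known count mechanisms give this guarantee for one query and can lose it when run twice. We show that a database of $K$ independent users can answer $m$ adaptively chosen queries with zero leakage. The error of each answer exceeds that of the best perfectly private mechanism for that query alone by $O(m^{1/8}K^{3/8}\log K)$. This holds for every known prior, whatever the genome length and the number of sensitive locations. Counts fluctuate on the scale $\sqrt K$, so composition is asymptotically free for $m=o(K/\log^8K)$. This range is optimal up to the logarithmic factor: a linear number of queries can force error $\Omega(\sqrt K)$, even when each could be answered exactly on its own. In the local setting, two queries can already force this error. For queries submitted in one batch, we determine the worst-case excess mean squared error up to a logarithm.

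## I. Introduction

Biomedical databases are used interactively. A researcher asks how many participants carry a pattern of genotypes, reads the answer, and then decides what to ask next. The answers may reveal genotypes that participants want hidden, because genotypes at different locations are correlated.

Jiang, Seif, Tandon and Li [1] proposed answering such queries with *perfect privacy*, meaning that the answer is statistically independent of the sensitive genotypes. They gave local and central mechanisms for one query, as an alternative to differential privacy (DP). DP, however, can support a whole query-answering system because it has composition theorems [3]. Perfect privacy does not compose: two answers can each be independent of a secret and determine it together.

Two repairs suggest themselves. One is to sanitize the database once and answer all queries from the sanitized copy. We show that on some priors any such copy is nearly useless for most single-location counts. The other is to make each answer independent of the secret conditionally on the earlier answers, as in [2]. This keeps privacy but does not control the error, since earlier answers can make a later count conditionally dependent on the secret.

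We therefore ask: *how many count queries can be answered with perfect privacy before the answers become worse than they would be in isolation?* Up to logarithms, the answer is the number of users.

**Main Contributions:**

1) We give a central mechanism that answers $m$ adaptive queries with perfect privacy (Theorem 1). Each answer has the optimal single-query error plus $O(m^{1/8}K^{3/8}\log K)$, in expected absolute error or in root mean squared error (Theorem 2). The mechanism moves the database by a reversible diffusion, which returns it to its prior distribution after every query.

2) We show that $m$ queries, each answerable exactly on its own, can force mean squared error $\Omega(\min\{m,K\})$. In the local setting, two queries can force $\Omega(K)$ (Theorem 3).

3) For a batch of queries known in advance, we achieve excess mean squared error $O(m\log K)$ (Theorem 4). This matches the lower bound up to the logarithm.

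## II. Related Works

The closest work is [1], whose model we extend to many queries. Perfect privacy for a single release is studied in [4], [5]. In [6], a dataset is disclosed while each sample is protected separately, whereas we protect all users jointly. With squared loss, one perfectly private release is a Wasserstein barycenter problem, as in fair regression [7]. That formulation needs all queries in advance.

Ye, Cho and El Rouayheb [2] release one genome position by position with perfect privacy. Taylor, Vippathalla and Coon [8] optimize each release given the previous ones, under mutual information constraints. To our knowledge, no earlier work gives a nontrivial error bound for a growing number of adaptive counts at zero leakage.

For prior-dependent notions such as Pufferfish privacy, composition can fail, and it is restored by DP-like conditions with a leakage that accumulates [9], [10]. Our mechanism keeps a state between queries, and its leakage remains zero. The distinction between batch and adaptive queries follows [11].

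Several tools come from probability. Lemma 1 is a diffusion form of Burke's output theorem [12], [13], and identity (6) is the forward–backward decomposition of Lyons and Zheng [14]. The behavior of Dirichlet weights under tilting is studied in [15]. Lemma 2 combines Young's argument [16] with the variational Rademacher–Menshov inequality [17]. Theorem 4 adapts the martingale embedding proof of Eldan, Mikulincer and Zhai [18], which uses the whole query vector from the start.

## III. Model Setup & Problem Statement

There are $K\ge3$ users with independent genomes $\mathbf X^{(k)}\in\mathcal X^N$, where $\mathcal X=\{A,T,G,C\}$. The priors are known and may differ between users. For a set $\mathcal S$ of sensitive locations, write $S_k=\mathbf X^{(k)}_{\mathcal S}$ and $S=(S_1,\dots,S_K)$.

A query is a function $f:\mathcal X^N\to[0,1]$, with true answer $A(f)=\sum_kf(\mathbf X^{(k)})$. The queries of [1] are the indicators $f(x)=\mathbb 1\{x_{\mathcal L}=v_{\mathcal L}\}$. In round $j=1,\dots,m$, an analyst chooses $f_j$ as a function of $Y_1,\dots,Y_{j-1}$, and the mechanism returns $Y_j\in\mathbb R$. A randomized analyst is handled by conditioning on its coins.

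In the *central* setting, the mechanism sees all genomes. In the *local* setting, each user publishes one independently randomized message, which must be independent of $S_k$, and the answers are computed from the messages.

**Data Privacy:** A mechanism is perfectly private if, for every analyst, $(Y_1,\dots,Y_m)$ is independent of $S$.

**Performance (Utility):** The error is $\|Y_j-A(f_j)\|_q$, where $\|Z\|_q=(E|Z|^q)^{1/q}$ and $q\in\{1,2\}$. The case $q=1$ is the expected absolute error (EAE) of [1]. For a fixed query $f$, define
$$\mu(f)=E[A(f)\mid S],\qquad \Phi_q(f)=\min_{c\in\mathbb R}\|\mu(f)-c\|_q .$$
Let $c_q(f)$ be a minimizer: the smallest median of $\mu(f)$ for $q=1$, and its mean for $q=2$. For identically distributed users, $\Phi_2(f)^2=K\operatorname{Var}E[f(\mathbf X^{(1)})\mid S_1]$.

If $Y$ is independent of $S$, then $E[A(f)-Y\mid S]=\mu(f)-EY$. Jensen's inequality gives
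$$\|Y-A(f)\|_q\ge\Phi_q(f). \tag{1}$$
So even a mechanism that only ever answers $f$ has error at least $\Phi_q(f)$. This is our benchmark. Ignoring the data gives error at most $\sqrt K/2$, so an excess over the benchmark is negligible when it is $o(\sqrt K)$.

Throughout, $C$ is an absolute constant that may change between occurrences. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\mathbf e_i$ for the standard basis vectors.

## IV. Main Results

### A. Adaptive Mechanism Design

Set
$$T=\ln K,\qquad J=\Big\lfloor\Big(\frac K{mT^8}\Big)^{1/4}\Big\rfloor .$$
If $J$ is below an absolute constant $J_0\ge2$, fixed in Appendix A, the mechanism $\mathcal M$ ignores the data and answers $c_q(f_j)$. Otherwise it puts $\alpha=1/J$ and $M=\lceil K/J\rceil$, and proceeds as follows.

**Step 1 (dummy users).** For each $j\le m$, add a group of $M$ dummy users. Each has an independent fair bit as its genome and a constant $S_k$. Extend $f_j$ so that it returns the bit on a dummy of group $j$, and $0$ on all other dummies. There are now $K'=K+mM$ users, and we write $f_j(k,x)$ for the extended query. The quantities $A$, $\mu$ and $c_q$ still refer to the real users.

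**Step 2 (decoys).** For each $k\le K'$, form a list $x_{k1},\dots,x_{kJ}$. Put the true genome at a uniformly random position $I_k$. Draw the other entries independently from the prior of user $k$ conditioned on $S_k$. Then draw weights
$$\pi_k\sim\operatorname{Dirichlet}\big(\tfrac\alpha J\mathbf 1+\mathbf e_{I_k}\big).$$
A *state* is a pair $\omega=(x,\pi)$ of lists and weights. Call this initial state $\omega_0$, and its law $\mathsf P$.

Under $\mathsf P$, users are independent, and the entries of list $k$ are i.i.d. given $S_k$. The lists are independent of $(I,\pi)$. By Dirichlet conjugacy, $\pi_k\sim\operatorname{Dirichlet}(\frac\alpha J\mathbf 1)$ and
$$\Pr(I_k=l\mid\omega_0)=\pi_{kl}. \tag{2}$$

For a function $u(k,x)$, define the statistic
$$F(\omega,u)=\sum_{k\le K'}\sum_{l\le J}\Big(\pi_{kl}-\frac1J\Big)u(k,x_{kl}).$$
The *tilted* state $\omega^u$ has the same lists as $\omega$, and weights proportional to $\pi_{kl}e^{u(k,x_{kl})}$, normalized for each $k$. Note that $(\omega^u)^{u'}=\omega^{u+u'}$.

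**Step 3 (direction for query $j$).** Let $\kappa=\alpha^2(J-1)/(J+1)$. Treating the queries received so far as fixed functions, form the $j\times j$ matrix
$$G_{ir}=\kappa\sum_{k\le K'}E\operatorname{Cov}\big(f_i(k,\mathbf X^{(k)}),f_r(k,\mathbf X^{(k)})\mid S_k\big). \tag{3}$$
The dummies ensure $G\succeq(\kappa M/4)I$. Let $G=LL^\top$ be the Cholesky factorization, and put $(u_1,\dots,u_j)^\top=L^{-1}(f_1,\dots,f_j)^\top$. This is Gram–Schmidt orthonormalization, so $u_i$ depends only on $f_1,\dots,f_i$.

**Step 4 (diffusion).** Given a state $\omega$, a direction $u$ and a continuous path $B$ on $[0,T]$ with $B(0)=0$, solve
$$\theta(\tau)=-\alpha\int_0^\tau F(\omega^{\theta(s)u},u)\,ds+\sqrt2B(\tau). \tag{4}$$
The drift is Lipschitz in $\theta$, so the solution is unique. Define $\mathcal R_u(\omega,B)=(\omega^{\theta(T)u},W)$, where
$$W(\tau)=B(T-\tau)-B(T)+\sqrt2\,\alpha\int_{T-\tau}^TF(\omega^{\theta(s)u},u)\,ds. \tag{5}$$
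In round $j$, draw a fresh standard Brownian motion $B_j$, and set $(\omega_j,W_j)=\mathcal R_{u_j}(\omega_{j-1},B_j)$.

**Step 5 (answer).** To *rewind* a state, apply $\mathcal R_{u_j}(\cdot,W_j),\dots,\mathcal R_{u_1}(\cdot,W_1)$ in this order, keeping only the state each time. Let $\Psi_j(\omega)$ be the value of $F(\cdot,f_j)$ at the rewound version of $\omega$. Draw a fresh synthetic state $\tilde\omega_j\sim\mathsf P$, and release
$$Y_j=c_q(f_j)+\Psi_j(\tilde\omega_j).$$

The idea is that Step 4 replaces the component of the data along $u_j$ by fresh noise and records the old component in $W_j$. Step 5 installs the recorded components in a synthetic database. The following lemma shows that recording them leaks nothing.

**Lemma 1.** *The map $\mathcal R_u$ is an involution, and it preserves the product of $\mathsf P$ and Wiener measure. If $\mathcal R_u(\omega,B)=(\omega',W)$, then the solution of (4) for $(\omega',W)$ is*
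$$\theta(T-\tau)-\theta(T)=\frac{W(\tau)+B(T-\tau)-B(T)}{\sqrt2}. \tag{6}$$

*Proof.* Substituting (4) and (5) verifies (6), and shows that the reversed path solves (4) for $(\omega',W)$. Reversing twice restores $(\omega,B)$.

Now fix the lists. In the coordinates $\ln(\pi_{kl}/\pi_{kJ})$, $l<J$, the weights have density proportional to $\prod_{k,l}\pi_{kl}^{\alpha/J}$. Tilting by $\theta u$ translates these coordinates by $\theta$ times a fixed vector. If this vector is zero, then $F=0$, the state does not move, and $W$ is a Brownian motion by (5).

Otherwise, condition on the line through the state in that direction. The conditional density is $e^{-\phi(\theta)}$, and differentiation gives $\phi'(\theta)=\alpha F(\omega^{\theta u},u)$. Thus (4) is the Langevin diffusion for this density, started in equilibrium, and its law is invariant under time reversal. The starting state and driving noise are a fixed function of the path. This function gives $(\omega,B)$ on the original path and $(\omega',W)$ on the reversed path, so the two pairs have the same law. ∎

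**Theorem 1.** *The mechanism $\mathcal M$ is perfectly private.*

*Proof.* The case $J<J_0$ is immediate. Otherwise, let $\mathcal H_j$ be generated by $(W_i,\tilde\omega_i)_{i\le j}$. It determines $Y_1,\dots,Y_j$, and hence $f_{j+1}$ and $u_{j+1}$. We show by induction that $\omega_j$ has law $\mathsf P$ and is independent of $\mathcal H_j$.

Given $\mathcal H_{j-1}$, the direction $u_j$ is fixed, and $(\omega_{j-1},B_j)$ has the product law of Lemma 1. So $(\omega_j,W_j)$ has the same conditional law. Since $\tilde\omega_j$ is fresh, the induction step follows.

The lists never change, and they determine $S$. Hence $S$ is a function of $\omega_m$, which is independent of $\mathcal H_m$. ∎

Our main result bounds the error.

**Theorem 2.** *For all priors, every $\mathcal S$, every analyst, $q\in\{1,2\}$ and $j\le m$, the mechanism $\mathcal M$ satisfies*
$$\|Y_j-A(f_j)\|_q\le\|\Phi_q(f_j)\|_q+C\,m^{1/8}K^{3/8}\ln K .$$

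The proof is in Appendix A. The first term averages the single-query lower bound (1) over the query actually asked. The second is $o(\sqrt K)$ whenever $m=o(K/\log^8K)$.

**Remark 1.** For $\{0,1\}$-valued queries, rounding the answers to integers in $[0,K]$ adds at most $1/2$ to the error. Theorem 1 does not depend on how the directions are computed from the queries, so approximating (3) affects only accuracy. We assume exact conditional sampling and exact solutions of (4), and do not analyze discretization.

### B. Lower Bound

*1) Illustrative Example.* Let $m=2^b\ge2$. Each user has $b$ sensitive locations that encode a uniform string $S_k\in\{0,1\}^b$, and an independent fair sign $\sigma_k$. There are $m$ further locations, indexed by $j\in\{0,1\}^b$. Location $j$ holds the base $A$ if $\sigma_k(-1)^{j\cdot S_k}=1$, and the base $T$ otherwise. Query $j$ counts the users with base $A$ at location $j$. Call this count $A_j$.

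Each $A_j$ is independent of $S$. Thus $\Phi_q=0$, and the central mechanism of [1] releases $A_j$ exactly. But already for $m=2$, the difference $A_0-A_1$ reveals the parity of the number of users with $S_k=1$. Running that mechanism twice is therefore not private.

*2) Error of an Arbitrary Mechanism.*

**Theorem 3.** *In this example, every perfectly private mechanism, even one that knows all queries in advance, satisfies*
$$\frac1m\sum_jE(Y_j-A_j)^2\ge\max\Big\{\frac{\min\{m,K\}}{500},\ \frac K4\Big(1-\frac Km\Big)\Big\}.$$
*If $m\ge16K$, then also $\frac1m\sum_jE|Y_j-A_j|\ge\sqrt K/13$. In the local setting, the average mean squared error is at least $\frac K4(1-\frac1m)$.*

The proof is in Appendix B. Ignoring the data gives mean squared error $K/4$ here, so for $m\gg K$ the answers are asymptotically useless. The example needs only $\log_2m$ sensitive locations.

Theorems 2 and 3 together show that the number of queries answerable with negligible excess error, for all priors, is $K$ up to a polylogarithmic factor. In the local setting, the same guarantee fails for two queries.

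### C. Batch Mechanism

**Theorem 4.** *For all priors and any queries $f_1,\dots,f_m$ known in advance, there is a perfectly private central mechanism with*
$$\frac1m\sum_jE\big(Y_j-A(f_j)\big)^2\le\frac1m\sum_j\Phi_2(f_j)^2+Cm\ln K .$$

The proof is in Appendix C. With Theorem 3 and the trivial bound $K/4$, this determines the worst-case excess for a batch as $\min\{m,K\}$, up to a factor $O(\log K)$.

## V. Conclusion

A trusted server can answer a nearly linear number of adaptive count queries with zero leakage, at asymptotically no cost over answering each query alone. A linear number is impossible in general, and local mechanisms can fail at two queries. We have not determined the optimal adaptive rate below this threshold. Theorem 2 gives excess error $m^{1/8}K^{3/8}\log K$, while the lower bound is of order $\sqrt m$. Whether the batch rate can be attained adaptively remains open.

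## Appendix A: Proof of Theorem 2

If $J<J_0$, the queries do not depend on the data, and the error is at most $\Phi_q(f_j)+\sqrt K/2$. This suffices, because then $m^{1/8}K^{3/8}T\ge\sqrt{K/J_0}$. So assume $J\ge J_0$, which implies $m\le K$ and $K'\le2K^2$. It is enough to bound the excess by $C\sqrt{K/J}$.

### A. Reduction to a Variance Bound

Fix a round $n$ and write $f=f_n$. By Lemma 1, rewinding $\omega_n$ gives $\omega_0$. Therefore
$$Y_n-A(f)=\big[c_q(f)-\mu(f)\big]+\big[\Psi_n(\tilde\omega_n)-\Psi_n(\omega_n)\big]+\big[F(\omega_0,f)-A(f)+\mu(f)\big]. \tag{7}$$
Since $f$ is independent of $S$, the first bracket has $q$-norm $\|\Phi_q(f)\|_q$.

The Dirichlet moment formulas give
$$E\sum_{l<l'}\pi_{kl}\pi_{kl'}=\frac\kappa{2\alpha},\qquad E\sum_l\Big(\pi_{kl}-\frac1J\Big)^2=\frac\kappa{\alpha^2},\qquad \frac{\alpha^2}3\le\kappa\le\alpha^2. \tag{8}$$
The third bracket of (7) equals $E_3-E_1-E_2$, with the following terms evaluated at $\omega_0$.

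- $E_1=\sum_{k\le K}\big(f(x_{kI_k})-\sum_l\pi_{kl}f(x_{kl})\big)$. Condition on $\omega_0$ and all later randomness. This fixes $f$, and by (2) the summands are independent and centered. By (8), $EE_1^2\le K\alpha/2$.
- $E_2=\frac1J\sum_{k\le K}\sum_lf(x_{kl})-\mu(f)$. The proof of Theorem 1 shows that $f$ is independent of the lists. Conditioning on $f$ and $S$ gives $EE_2^2\le K/(4J)$.
- $E_3=\sum_k\sum_l(\pi_{kl}-1/J)x_{kl}$, where $k$ runs over the dummies of group $n$. These $M$ terms are independent, centered and bounded by $1$, so $EE_3^2\le M$.

Thus the third bracket has second moment at most $CK/J$.

Let $\mathcal G$ be generated by $\mathcal H_{n-1}$ and $W_n$. Given $\mathcal G$, the function $\Psi_n$ is fixed, and $\omega_n,\tilde\omega_n$ are independent with law $\mathsf P$. So the second bracket has second moment $2E\operatorname{Var}(\Psi_n(\omega_n)\mid\mathcal G)$. It remains to bound this by $CK/J$.

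### B. The Rewinding Equations

From now on, $(x,\pi)$ denotes $\omega_n$. Let $u_{kl}=(u_i(k,x_{kl}))_{i\le n}\in\mathbb R^n$. Since $G\succeq(\kappa M/4)I\succeq(K/(12J^3))I$ and the queries lie in $[0,1]$,
$$|u_{kl}|\le\epsilon:=\sqrt{12mJ^3/K},\qquad \epsilon^2T^8\le12/J. \tag{9}$$
We choose $J_0$ large enough that every quantity of the form $C\epsilon T^4$ below is at most $1/10$.

For $a\in\mathbb R^n$, define
$$U_k(a)=\alpha\Big[\ln\sum_l\pi_{kl}e^{u_{kl}\cdot a}-\frac1J\sum_lu_{kl}\cdot a\Big],\qquad U=\sum_{k\le K'}U_k .$$
Then $\partial_iU(a)=\alpha F(\omega_n^{\sum_ra_ru_r},u_i)$. Rewinding therefore solves, for $i=n,\dots,1$ in turn,
$$a_i(\tau)=-\int_0^\tau\partial_iU(p_i(s))\,ds+\sqrt2W_i(\tau),\qquad p_i(\tau)=a_i(\tau)\mathbf e_i+\sum_{r>i}a_r(T)\mathbf e_r. \tag{10}$$
We use an extra symbol $\tau=*$ for the endpoint, and put $p_i(*)=a(T)$ for all $i$.

Write $f=\sum_i\beta_iu_i$. Then $|\beta|^2=G_{nn}\le\alpha^2K$ and $\Psi_n(\omega_n)=\alpha^{-1}\beta\cdot\nabla U(a(T))$.

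Let $\omega'\sim\mathsf P$ be independent of everything else, and mark its quantities with primes. Replace user $k$ of $\omega_n$ by user $k$ of $\omega'$. This gives the potential $U^k=U-U_k+U_k'$, and solutions $a^k,p^k$ of (10) with the same paths $W_i$. Let $Q$ be the $n\times K'$ matrix with columns $\nabla U^k(a^k(T))-\nabla U(a(T))$.

The Efron–Stein inequality [19, Theorem 3.1] bounds the variance of a function of independent variables by half the sum of the expected squared changes under such replacements. Applied given $\mathcal G$, it yields
$$2E\operatorname{Var}(\Psi_n(\omega_n)\mid\mathcal G)\le\alpha^{-2}E|Q^\top\beta|^2\le K\,E\|Q\|^2. \tag{11}$$
We will prove $E\|Q\|^2\le C/J$.

To express the Hessian, index pairs of list entries by $h=(k,l,l')$ with $l<l'$, and write $h\in k$. Set
$$v_h=u_{kl}-u_{kl'},\qquad w_h=\alpha\pi_{kl}\pi_{kl'},\qquad r_h(a)=\frac{e^{(u_{kl}+u_{kl'})\cdot a}}{\big(\sum_s\pi_{ks}e^{u_{ks}\cdot a}\big)^2}.$$
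Then
$$\nabla^2U_k(a)=\sum_{h\in k}w_h\,r_h(a)\,v_hv_h^\top. \tag{12}$$
Let $V$ be the matrix with rows $\sqrt{w_h}\,v_h^\top$, and let $H=V^\top V=\nabla^2U(0)$. Put $g_k=\nabla U_k(0)$, and let $\Gamma$ be the matrix with columns $g_k'-g_k$. By (8), the conditional expectations of $\nabla^2U_k(0)$ and of $g_kg_k^\top$ given $\mathcal G$ both equal $\kappa\,E\operatorname{Cov}(u_{k1}\mid S_k)$, with the directions held fixed. By (3),
$$E[H\mid\mathcal G]=E\Big[\sum_kg_kg_k^\top\Bigm|\mathcal G\Big]=I. \tag{13}$$

### C. Two Inequalities for Sequences

For a real sequence $y=(y_i)_{i\le n}$, define
$$\|y\|_*=\max_i|y_i|+\max_{i_0<\dots<i_s}\Big(\sum_r(y_{i_r}-y_{i_{r-1}})^2\Big)^{1/2}.$$
Then $\|y\|_*\le3|y|$. With pointwise multiplication, $\|yz\|_*\le\|y\|_*\|z\|_*$, so these sequences form a commutative Banach algebra with unit of norm $1$.

**Lemma 2.** *Let $Z$ be any matrix with $n\le K$ columns. For any $b\in\mathbb R^n$ and any sequences $\psi_h$,*
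$$\sum_h\Big\|\Big(\sum_{r\ge i}Z_{hr}b_r\Big)_i\Big\|_*^2\le CT^2\|Z\|^2|b|^2, \tag{14}$$
$$\Big|\Big(\sum_hZ_{hi}\psi_{h,i}\Big)_i\Big|\le CT^2\|Z\|\Big(\sum_h\|\psi_h\|_*^2\Big)^{1/2}. \tag{15}$$

*Proof.* Put $y_{h,i}=\sum_{r\ge i}Z_{hr}b_r$. Its values and increments are sums over intervals. Each interval is a disjoint union of at most $CT$ dyadic intervals, and disjoint intervals use different ones. Hence $\|y_h\|_*^2\le CT\sum_{\mathcal I}(Zb_{\mathcal I})_h^2$, where $\mathcal I$ is dyadic and $b_{\mathcal I}$ is the restriction of $b$. Summing over $h$ and using $\sum_{\mathcal I}|b_{\mathcal I}|^2\le CT|b|^2$ proves (14).

Next, for any sequences $y,\psi$, with $y_{n+1}=0$, we claim
$$\Big|\sum_{i\le n}(y_i-y_{i+1})\psi_i\Big|\le CT\|y\|_*\|\psi\|_*. \tag{16}$$
For a partition $1=i_0<\dots<i_s=n+1$, consider $\sum_{r<s}(y_{i_r}-y_{i_{r+1}})\psi_{i_r}$. Deleting an interior point $i_r$ changes this sum by $(y_{i_r}-y_{i_{r+1}})(\psi_{i_r}-\psi_{i_{r-1}})$, up to sign. By Cauchy–Schwarz, for some interior point this has magnitude at most $\|y\|_*\|\psi\|_*/(s-1)$. Start from the finest partition and delete such points until only $y_1\psi_1$ remains. The harmonic sum gives (16).

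The inner product of $b$ with the vector in (15) is $\sum_h\sum_i(y_{h,i}-y_{h,i+1})\psi_{h,i}$. Apply (16), then Cauchy–Schwarz and (14), and maximize over unit $b$. ∎

### D. A High-Probability Event

Let $\rho=C\epsilon T$, with the constant supplied by the next lemma. Call a sequence of vectors $p=(p_i)_{i\le n}$ *regular* if $\|(v\cdot p_i)_i\|_*\le\rho$ for every $v$ of the form $u_{kl}$ or $u'_{kl}$. Regular sequences form a convex set containing $0$.

**Lemma 3.** *With probability at least $1-K^{-8}$, both of the following hold:*

*(i) $\|H-I\|\le C\epsilon\sqrt T$, $\|V\|^2\le2$, $\|V'\|^2\le2$ and $\|\Gamma\|\le3$;*

*(ii) $p(\tau)$ and all $p^k(\tau)$ are regular for every $\tau\in[0,T]\cup\{*\}$.*

*Proof.* We use the matrix Chernoff bound [20, Theorem 1.1]. Suppose independent positive semidefinite $n\times n$ matrices have norm at most $\epsilon^2$, and their expectations sum to $I$. Then their sum differs from $I$ by more than $t\le1$ with probability at most $2n\exp(-t^2/(3\epsilon^2))$. By (9) and (13), this applies given $\mathcal G$ to $\nabla^2U_k(0)$, to $g_kg_k^\top$, and to their primed versions. Taking $t=C\epsilon\sqrt T$ proves (i).

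For (ii), rewinding $\omega_n$ retraces the actual run, so (6) gives
$$a_i(\tau)=\big(W_i(\tau)+B_i(T-\tau)-B_i(T)\big)/\sqrt2. \tag{17}$$
Fix $v=u_{kl}$ or $u'_{kl}$. Its coordinate $v_i$ is determined by $(x,x',\mathcal H_{i-1})$. By the proof of Theorem 1, $W_i$ is a Brownian motion independent of these variables. Hence $\sum_iv_iW_i(T)$ is a martingale with conditionally Gaussian increments. The same is true of $\sum_iv_iB_i(T)$, in the filtration generated by $\omega_0$, $x'$, the $B_i$ and the $\tilde\omega_i$.

For either martingale, let $\Xi_{\mathcal I}$ be its increment over an interval $\mathcal I$. The exponential martingale gives
$$\Pr\Big(|\Xi_{\mathcal I}|\ge t,\ T\sum_{i\in\mathcal I}v_i^2\le s\Big)\le2e^{-t^2/(2s)}.$$
Take a union bound over all intervals, all $v$, and $s=rT\epsilon^2/n$ for $r=1,\dots,n$. Except with probability $K^{-12}$,
$$\Xi_{\mathcal I}^2\le CT^2\Big(\sum_{i\in\mathcal I}v_i^2+\frac{\epsilon^2}n\Big)\quad\text{for all }\mathcal I\text{ and }v .$$
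Summing over disjoint intervals and using (17) gives $\|(\sum_{r>i}v_ra_r(T))_i\|_*\le C\epsilon T$ and $|v\cdot a(T)|\le C\epsilon T$.

By (17) and the Brownian maximal inequality, $\max_i\sup_\tau|a_i(\tau)|\le CT$ except with probability $K^{-12}$. Then $\|(v_ia_i(\tau))_i\|_*\le C\epsilon T$ as well, so every $p(\tau)$ is regular.

Finally, swapping user $k$ between $\omega_n$ and $\omega'$ preserves their joint law with $\mathcal G$. It leaves the set of vectors $v$ unchanged and turns $p$ into $p^k$. A union bound over $k\le2K^2$ finishes the proof. ∎

For regular $p,\tilde p$ and $h=(k,l,l')$, let $\nu_h=(\mathbf e_l+\mathbf e_{l'}+\pi_k)/3$, which is a probability vector. Applying $r_h$ to each term of a sequence, we have
$$\|r_h(p)-r_h(\tilde p)\|_*\le C\sum_s\nu_h(s)\,\|u_{ks}\cdot(p-\tilde p)\|_*\le C\rho. \tag{18}$$
Indeed, in the Banach algebra the exponential is Lipschitz on the ball of radius $\rho\le1/4$. The sum $\sum_s\pi_{ks}e^{u_{ks}\cdot p}$ lies within $1/3$ of the unit, where inversion is bounded and Lipschitz. Taking $\tilde p=0$ gives $\|r_h(p)-1\|_*\le C\rho$. The same bounds hold for $\omega'$.

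### E. Linearization

Let $D(\tau)$ be the matrix with columns $a^k(\tau)-a(\tau)$, and put $D(*)=D(T)$. Define the remainder $\mathcal E(\tau)$ by
$$\partial_iU^k(p_i^k(\tau))-\partial_iU(p_i(\tau))=D_{ik}(\tau)+\Gamma_{ik}+\mathcal E_{ik}(\tau). \tag{19}$$
Set $d_1=\sup_\tau\max_k|D(\tau)\mathbf e_k|$ and $d_2=\sup_\tau\|D(\tau)\|$. Both are finite by continuity.

**Lemma 4.** *On the event of Lemma 3, with $\delta=C\epsilon T^4$, for all $k$ and all $\tau\in[0,T]\cup\{*\}$,*
$$|\mathcal E(\tau)\mathbf e_k|\le\delta(1+d_1),\qquad\|\mathcal E(\tau)\|\le\delta(1+d_2+d_1d_2).$$

*Proof.* Fix $\tau$ and a unit vector $\gamma\in\mathbb R^{K'}$. Let $d(\gamma)=\sup_s|D(s)\gamma|$. This is at most $d_2$, and at most $d_1$ when $\gamma=\mathbf e_k$. Put $\Delta_i^k=p_i^k(\tau)-p_i(\tau)$ and $\Delta_i^\gamma=\sum_k\gamma_k\Delta_i^k$. For $\tau\ne*$,
$$\Delta_i^k=\sum_{r\ge i}D_{rk}(T)\mathbf e_r+\big(D_{ik}(\tau)-D_{ik}(T)\big)\mathbf e_i .$$
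Apply (14) to the first term and $\|y\|_*\le3|y|$ to the second. For any matrix $Z$ and vector $v$, this gives
$$\sum_h\|(Z\Delta^\gamma)_h\|_*^2\le CT^2\|Z\|^2d(\gamma)^2,\qquad\sum_k\|v\cdot\Delta^k\|_*^2\le CT^2|v|^2d_2^2. \tag{20}$$
The second bound uses (14) with the matrix $D(T)^\top$. For $\tau=*$ the sequences are constant, and (20) is immediate.

By (12), we have $\mathcal E=\mathcal E^1+\mathcal E^2+\mathcal E^3+\mathcal E^4$, where
$$\begin{aligned}
\mathcal E^1_{ik}&=\big((H-I)\Delta_i^k\big)_i,\\
\mathcal E^2_{ik}&=\sum_hV_{hi}\,(V\Delta_i^k)_h\,\big(r_h(p_i)-1\big),\\
\mathcal E^3_{ik}&=\sum_hV_{hi}\,(V\Delta_i^k)_h\,\zeta_{hk,i},\qquad\zeta_{hk,i}=\int_0^1\big(r_h(p_i+t\Delta_i^k)-r_h(p_i)\big)dt,\\
\mathcal E^4_{ik}&=\big(\partial_iU_k'(p_i^k)-g'_{k,i}\big)-\big(\partial_iU_k(p_i^k)-g_{k,i}\big).
\end{aligned}$$

*First term.* The $i$th coordinate of $\mathcal E^1\gamma$ is one term of the sequence $((H-I)\Delta^\gamma)_i$. So (20) with $Z=H-I$ gives $|\mathcal E^1\gamma|\le C\epsilon T^{3/2}d(\gamma)$.

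*Second term.* Apply (15) with $\psi_h=(V\Delta^\gamma)_h\,(r_h(p)-1)$. By (18) and (20), $|\mathcal E^2\gamma|\le CT^3\rho\,d(\gamma)$.

*Third term.* Apply (15) with $\psi_h=\sum_k\gamma_k(V\Delta^k)_h\,\zeta_{hk}$. By (18), $\|\zeta_{hk}\|_*\le C\rho$. For $\gamma=\mathbf e_k$, this and (20) give $|\mathcal E^3\mathbf e_k|\le CT^3\rho\,d_1$.

For general $\gamma$, combine the first inequality of (18), Jensen's inequality for $\nu_h$, and the second bound in (20). For every $h$, these give
$$\sum_k\|\zeta_{hk}\|_*^2\le CT^2\epsilon^2d_2^2 .$$
Cauchy–Schwarz in $k$ then yields
$$\sum_h\|\psi_h\|_*^2\le CT^2\epsilon^2d_2^2\sum_k\gamma_k^2\sum_h\|(V\Delta^k)_h\|_*^2\le CT^4\epsilon^2d_1^2d_2^2 .$$
Hence $|\mathcal E^3\gamma|\le C\epsilon T^4d_1d_2$.

*Fourth term.* By (12),
$$\partial_iU_k(p_i^k)-g_{k,i}=\sum_{h\in k}V_{hi}\sqrt{w_h}\,(v_h\cdot p_i^k)\int_0^1r_h(tp_i^k)\,dt .$$
After multiplying by $\gamma_k$ and summing over $k$, this has the form (15). By regularity and (18), $\|\psi_h\|_*\le C\rho|\gamma_k|\sqrt{w_h}$ for $h\in k$. Since $\sum_{h\in k}w_h\le1$, the resulting vector has norm at most $CT^2\rho$. The primed part is treated in the same way with $V'$.

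Adding the four bounds and using $\rho=C\epsilon T$ proves the lemma. ∎

### F. Completing the Proof

The paths $W_i$ cancel when we subtract the equations (10) for $a^k$ and $a$. By (19), $\dot D=-D-\Gamma-\mathcal E$ with $D(0)=0$. Hence
$$D(\tau)=-(1-e^{-\tau})\Gamma-\int_0^\tau e^{-(\tau-s)}\mathcal E(s)\,ds. \tag{21}$$

Work on the event of Lemma 3, and recall that $\delta\le1/10$. The column bound of Lemma 4 gives $d_1\le3+\delta(1+d_1)$, so $d_1\le4$. The operator bound then gives $d_2\le3+\delta(1+5d_2)$, so $d_2\le7$. Therefore $\|\mathcal E(\tau)\|\le36\delta$ for all $\tau$.

Equation (19) at $\tau=*$ says $Q=D(T)+\Gamma+\mathcal E(*)$. With (21), this gives
$$\|Q\|\le3e^{-T}+72\delta=3/K+72\delta .$$

Outside the event, $|\nabla U_k|\le2\alpha\epsilon\le1$ everywhere, so $\|Q\|^2\le4K'^3\le32K^6$. Using (9),
$$E\|Q\|^2\le C(\delta^2+K^{-2})\le C/J .$$
By (11), the second bracket in (7) has second moment at most $CK/J$. Minkowski's inequality in (7), together with $\sqrt{K/J}\le Cm^{1/8}K^{3/8}T$, proves Theorem 2. ∎

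## Appendix B: Proof of Theorem 3

Let $z_s=\sum_{k:S_k=s}\sigma_k$, and let $n_s$ be the number of users with $S_k=s$. Then $A_j=\frac K2+\frac12\sum_s(-1)^{j\cdot s}z_s$. Define $\hat z_s$ by the same formula with $Y_j$ in place of $A_j$. Parseval's identity gives
$$\frac1m\sum_j(Y_j-A_j)^2=\frac14\sum_s(\hat z_s-z_s)^2 .$$
We may assume that the answers have finite second moments. We have $E[z_s^2\mid S]=n_s$, while by privacy $E[\hat z_s^2\mid S]$ is a constant $c_s^2$. The conditional triangle inequality gives $E[(\hat z_s-z_s)^2\mid S]\ge(\sqrt{n_s}-c_s)^2$. Therefore
$$\frac1m\sum_jE(Y_j-A_j)^2\ge\frac m4\operatorname{Var}\sqrt n,\qquad n\sim\operatorname{Binomial}(K,1/m). \tag{22}$$

Put $\lambda=K/m$. Since $\sqrt n\le n$, we have $\operatorname{Var}\sqrt n\ge\lambda-\lambda^2$. This gives the bound $\frac K4(1-K/m)$, which is at least $K/8$ when $m\ge2K$.

If $m\le2K$, then $v=\operatorname{Var}n\ge\lambda/2\ge1/4$, and $E(n-\lambda)^4\le3v^2+v\le7v^2$. Hölder's inequality gives $(E|n-\lambda|)^2\ge v/7\ge\lambda/14$. For an independent copy $n'$, Cauchy–Schwarz and Jensen's inequality give
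$$2\operatorname{Var}\sqrt n=E(\sqrt n-\sqrt{n'})^2\ge\frac{(E|n-n'|)^2}{E(\sqrt n+\sqrt{n'})^2}\ge\frac{\lambda/14}{4\lambda}.$$
So (22) is at least $m/448$. This proves the first claim.

For the EAE, let $\hat A_j$ be the conditional mean of $A_j$ given all answers. These estimates are also perfectly private, and $\operatorname{Var}A_j=K/4$. The first claim therefore gives $\frac1m\sum_j\operatorname{Var}\hat A_j\le K^2/(4m)$. By Jensen's inequality, $E|Y_j-\hat A_j|\le E|Y_j-A_j|$, so $E|A_j-\hat A_j|\le2E|Y_j-A_j|$. By Hölder's inequality, $E|A_j-K/2|\ge\sqrt{K/12}$. Hence
$$\frac1m\sum_jE|Y_j-A_j|\ge\frac12\Big(\sqrt{\frac K{12}}-\frac K{2\sqrt m}\Big),$$
which is at least $\sqrt K/13$ for $m\ge16K$.

In the local setting, the users remain independent given their messages. So the mean squared error for query $j$ is at least the sum over $k$ of the expected conditional variance of $f_j(\mathbf X^{(k)})$ given message $k$. The derivation of $\frac K4(1-K/m)$ is valid for a single user. It shows that each user contributes at least $\frac14(1-1/m)$ on average over $j$. ∎

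## Appendix C: Proof of Theorem 4

We follow the embedding argument of [18], keeping $S$ in the initial σ-field.

Given $S_k$, the vector $\xi_k=(f_j(\mathbf X^{(k)}))_{j\le m}$ takes finitely many distinct values $z_i\in[0,1]^m$, with some probability vector $p$. Let $P$ be the orthogonal projection onto the span of the differences of the points in the support of $p$. Choose a linear map $R$ from this span to vectors with zero sum on that support, such that $\sum_i(Ry)_iz_i=y$.

Using an independent $m$-dimensional Brownian motion $B_k$, run $dp=RP\,dB_k$ until a coordinate reaches zero. Then repeat with the smaller support. At an almost surely finite time $\tau_k$, a point mass remains. Since $p$ is a bounded martingale, its location has the conditional law of $\xi_k$. We may thus realize
$$\xi_k-E[\xi_k\mid S_k]=\int_0^\infty P_{k,t}\,dB_{k,t},$$
where the $P_{k,t}$ are projections, nonzero exactly for $t<\tau_k$.

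The cube has squared diameter $m$. So Itô's isometry bounds the conditional expected remaining time by $m$ at every moment. Iterating Markov's inequality gives $\Pr(\tau_k>t)\le2^{-\lfloor t/(2m)\rfloor}$.

Let $\Sigma_t=\sum_kP_{k,t}$ and $\bar\Sigma_t=E\Sigma_t$, and let $\Pi_t$ project onto the range of $\Sigma_t$. With one more independent Brownian motion $B_0$, define
$$dW=(\Sigma_t^\dagger)^{1/2}\sum_kP_{k,t}\,dB_k+(I-\Pi_t)\,dB_0 ,$$
where $\dagger$ denotes the pseudoinverse. By Lévy's characterization, $W$ is a Brownian motion in a filtration that contains $S$ at time zero. It is therefore independent of $S$, and so is $Z=\int\bar\Sigma_t^{1/2}dW$.

The mechanism samples $Z$ from its conditional law given the actual values of $S$ and $\xi_1,\dots,\xi_K$, and releases $Y_j=EA(f_j)+Z_j$. It is perfectly private.

The vector $(A(f_j)-\mu(f_j))_j$ equals $\int\Sigma_t^{1/2}dW$. Its difference from $Z$ has mean zero given $S$. Consequently,
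$$\sum_jE(Y_j-A(f_j))^2=\sum_j\Phi_2(f_j)^2+\int_0^\infty E\operatorname{Tr}\big(\Sigma_t^{1/2}-\bar\Sigma_t^{1/2}\big)^2dt .$$

By [18, Lemma 1], positive semidefinite matrices with $\ker X\subseteq\ker X'$ satisfy $\operatorname{Tr}(\sqrt X-\sqrt{X'})^2\le\operatorname{Tr}((X-X')^2X^\dagger)$. Apply this with $X=\bar\Sigma_t$ and $X'=\Sigma_t$. Independence of the users gives $E(\Sigma_t-\bar\Sigma_t)^2\preceq\bar\Sigma_t$, so the integrand is at most $m$. It is also at most $2\operatorname{Tr}\bar\Sigma_t\le2Km\,2^{-\lfloor t/(2m)\rfloor}$. The integral is therefore at most $Cm^2\ln K$, and dividing by $m$ proves the theorem. ∎

## References

[1] B. Jiang, M. Seif, R. Tandon and M. Li, "Answering count queries for genomic data with perfect privacy," arXiv:2202.01806, 2022.

[2] F. Ye, H. Cho and S. El Rouayheb, "Mechanisms for hiding sensitive genotypes with information-theoretic privacy," arXiv:2007.05139, 2020.

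[3] C. Dwork, G. Rothblum and S. Vadhan, "Boosting and differential privacy," *FOCS*, 2010.

[4] F. Calmon, A. Makhdoumi and M. Médard, "Fundamental limits of perfect privacy," *ISIT*, 2015.

[5] B. Rassouli and D. Gündüz, "On perfect privacy," arXiv:1712.08500, 2017.

[6] B. Rassouli, F. Rosas and D. Gündüz, "Data disclosure under perfect sample privacy," arXiv:1904.01711, 2019.

[7] E. Chzhen, C. Denis, M. Hebiri, L. Oneto and M. Pontil, "Fair regression with Wasserstein barycenters," *NeurIPS*, 2020.

[8] S. Taylor, P. K. Vippathalla and J. Coon, "Adaptive privacy of sequential data releases under collusion," arXiv:2601.21859, 2026.

[9] S. Song, Y. Wang and K. Chaudhuri, "Pufferfish privacy mechanisms for correlated data," arXiv:1603.03977, 2016.

[10] J. Bai, G. He, X. Gu, D. Kifer and K. Maeng, "Composition for Pufferfish privacy," arXiv:2602.02718, 2026.

[11] M. Bun, T. Steinke and J. Ullman, "Make up your mind: The price of online queries in differential privacy," arXiv:1604.04618, 2016.

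[12] P. J. Burke, "The output of a queuing system," *Operations Research*, 1956.

[13] N. O'Connell and M. Yor, "Brownian analogues of Burke's theorem," *Stochastic Processes and their Applications*, 2001.

[14] T. Lyons and W. Zheng, "A crossing estimate for the canonical process on a Dirichlet space and a tightness result," *Astérisque*, 1988.

[15] N. Tsilevich, A. Vershik and M. Yor, "An infinite-dimensional analogue of the Lebesgue measure and distinguished properties of the gamma process," *Journal of Functional Analysis*, 2001.

[16] L. C. Young, "An inequality of the Hölder type, connected with Stieltjes integration," *Acta Mathematica*, 1936.

[17] A. Lewko and M. Lewko, "Estimates for the square variation of partial sums of Fourier series and their rearrangements," *Journal of Functional Analysis*, 2012.

[18] R. Eldan, D. Mikulincer and A. Zhai, "The CLT in high dimensions: Quantitative bounds via martingale embedding," arXiv:1806.09087, 2018.

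[19] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.

[20] J. Tropp, "User-friendly tail bounds for sums of random matrices," *Foundations of Computational Mathematics*, 2012.
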